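# Projection Learning under Unknown Stationary Noise with Random Sample Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection learning is the best linear unbiased learning method, but it has to be given the correlation matrix of the noise. In this paper, we show that a constant factor more training examples can replace this knowledge in the following setting. The target lies in a known finite-dimensional space containing the constants, and the error is measured up to an additive constant. The sample points are independent and identically distributed, with sub-Gaussian basis functions. The noise is independent of them and has wide-sense stationary increments.

We give a method that is told nothing about the noise. With $m\ge C\varepsilon^{-10}\ell$ examples, and outside an event of probability $\varepsilon$, its mean squared error is at most $(1+\varepsilon)\ell/m$ times that of projection learning with $\ell$ examples and the true correlation matrix. The constant $C$ depends only on the sub-Gaussian constant. The noise need not be Gaussian, mixing or ergodic, and its spectrum is unrestricted. We also show that the factor $m/\ell$ cannot in general be below $3/2$, and that no such guarantee is possible for the additive constant.

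## Keywords

Projection learning; Generalization capability; Correlated noise; Feasible generalized least squares; Hankel matrix

## Nomenclature

| | |
|---|---|
| $H$ | function space of dimension $\mu+1$ |
| $\theta,\ \hat\theta$ | coefficients of the target and of the learning result |
| $A,\ y,\ n$ | design matrix, sample values and noise for $m$ examples |
| $Q_\ell$ | noise correlation matrix of the first $\ell$ examples |
| $J_\ell,\ \bar J_\ell$ | error of projection learning and its harmonic mean |
| $N,\ d,\ q$ | $m-\ell+1$, $\ \ell-1$, $\ N/\ell$ |
| $Z,\ Z^*$ | window operator and its adjoint |
| $\Vert\cdot\Vert$ | Euclidean norm |
| $\Vert\cdot\Vert_r$ | Schatten norm (trace, Frobenius and operator norm for $r=1,2,\infty$) |
| $\langle X,X'\rangle$ | $\operatorname{tr}X^\top X'$ |
| $E_x,\ E_n$ | averages over sample points and over noise |
| $C,\ c$ | positive constants depending only on $\kappa$ in (A1), which may change from line to line |

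## 1 Introduction

When training examples are measured one after another, their noise is seldom independent. Sensors drift, machines vibrate, and signals are filtered before they are recorded. A learner can profit from such dependence, because the noise in one example can be partly cancelled by means of the others.

Sugiyama and Ogawa (2001) gave an incremental form of projection learning that does this optimally among linear unbiased methods. Their result holds for every finite number of examples and every noise correlation matrix, including singular ones. However, each example must arrive together with its noise covariances. These are rarely known. Even for stationary noise, there are as many unknown covariances as there are examples.

In a finite-dimensional model, projection learning is generalized least squares (Aitken, 1935), and its use with estimated covariances has a long history. Cochrane and Orcutt (1949) fitted an autoregression to the residuals. Hannan (1963) used an estimated spectral density, and Amemiya (1973) an estimated autocovariance matrix. Hidalgo and Robinson (2002) obtained asymptotic efficiency under long memory, and Chaudhuri (2026) studied how to improve precision within a working covariance model. The guarantees in this line of work are asymptotic and rest on a noise model or on regularity of the spectrum. Yet the gain from knowing the correlation is greatest when the spectrum is irregular, with zeros, gaps or lines.

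Several finite-sample results are also known. Ziemann *et al.* (2023) bounded the error of ordinary least squares for dependent data. Zhang *et al.* (2024) showed that random regressors make least squares inference robust to unknown correlation. Neither method uses the correlation to reduce the error. Nobari and Gibberd (2024) treated sparse regression with autoregressive noise. Closest in spirit to our work, Simchowitz *et al.* (2019) learned a filter that removes predictable disturbances before least squares is applied, and Juditsky and Nemirovski (2009) competed with the best filter in denoising. Both bounds depend on the norm of the competing filter. To our knowledge, no earlier method is guaranteed to match generalized least squares for all stationary noise, even when it is allowed a constant factor more examples.

In this paper, we give such a method for independent random sample points and sub-Gaussian basis functions, with the error measured up to an additive constant. The factor does not depend on the noise, and it depends on the model only through the sub-Gaussian constant.

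Section 2 states the problem. Section 3 gives the method and the two main theorems, which are proved in Section 4. Section 5 contains examples and lower bounds. The lemmas are proved in the Appendix.

## 2 Formulation of the learning problem

Let $p$ be a probability distribution on the input domain. Let $H$ be a space of real functions with the inner product of $L^2(p)$ and a known orthonormal basis $\{1,\varphi_1,\dots,\varphi_\mu\}$, where $\mu\ge1$. Put $\varphi=(\varphi_1,\dots,\varphi_\mu)^\top$. The target is $f=b+\theta^\top\varphi$, and the training examples are $(x_i,y_i)$ with $y_i=f(x_i)+n_i$. If $A$ is the $m\times\mu$ matrix with rows $\varphi(x_i)^\top$, then

$$y=b\mathbf 1+A\theta+n. \tag{1}$$

We use two assumptions.

**(A1)** The points $x_i$ are independent with distribution $p$, and $E\exp\big((v^\top\varphi(x_1))^2/\kappa^2\big)\le2$ for every unit vector $v$.

**(A2)** The noise is independent of the sample points and has finite second moments, and $E_n(n_{i+1}-n_i)(n_{j+1}-n_j)$ depends only on $i-j$.

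For affine functions of Gaussian inputs, or of inputs uniform on a cube, $\kappa$ is an absolute constant. Every finite-dimensional space of bounded functions has a finite $\kappa$, but it may grow with $\mu$, as it does for trigonometric polynomials. Assumption (A2) covers all wide-sense stationary noise, as well as drifts such as random walks.

The generalization error of $\hat f=\hat b+\hat\theta^\top\varphi$ is measured by

$$\min_{t\in\mathbf R}\int(\hat f-f-t)^2\,dp=\|\hat\theta-\theta\|^2 . \tag{2}$$

Theorem 3 explains why the level $b$ is left out.

## 3 Learning without the noise correlation matrix

### 3.1 Learning criterion

We first recall the method with which we compete. Let $\mathcal A_\ell$ map $f\in H$ to $(f(x_1),\dots,f(x_\ell))^\top$. Let $n^{(\ell)}=(n_1,\dots,n_\ell)^\top$ and $Q_\ell=E_n\,n^{(\ell)}n^{(\ell)\top}$.

**Definition 1 (Projection learning)** *(see Sugiyama & Ogawa, 2001) Consider the linear operators $X:\mathbf R^\ell\to H$ for which $X\mathcal A_\ell$ is the orthogonal projection onto the range of $\mathcal A_\ell^*$. Projection learning applies to the sample values an operator of this kind that minimizes $E_n\|Xn^{(\ell)}\|_H^2$.*

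This operator depends on $Q_\ell$. Let $J_\ell$ be its error (2), averaged over the noise and maximized over $f\in H$. If $\mathcal A_\ell$ is injective, the error does not depend on $f$. Otherwise $J_\ell=\infty$.

Since $J_\ell$ is a function of the sample points, we summarize it by its harmonic mean

$$\bar J_\ell=\big(E_x[1/J_\ell]\big)^{-1}\in[0,\infty]. \tag{3}$$

This is at most the mean of $J_\ell$ and at most twice its median. Rare bad configurations of sample points therefore do not make the comparison easier.

### 3.2 Window projection learning

Fix a window length $\ell\ge2$, and put $N=m-\ell+1$, $d=\ell-1$ and $q=N/\ell$. Let $B$ be an $\ell\times d$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$. For $z\in\mathbf R^m$, let $\operatorname{Han}(z)$ be the $N\times\ell$ Hankel matrix with $(i,k)$-element $z_{i+k-1}$, and define

$$Z(z)=N^{-1/2}\operatorname{Han}(z)B .$$

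Each $z_i$ occurs at most $\ell$ times in $\operatorname{Han}(z)$. Hence

$$Z(\mathbf 1)=0,\qquad \|Z(z)\|_2\le q^{-1/2}\|z\|,\qquad \|Z^*(X)\|\le q^{-1/2}\|X\|_2 . \tag{4}$$

For an $N\times d$ matrix $Y$, put

$$W(Y)=(I+Y^\top Y)^{-1},\qquad G(Y)=YW(Y),\qquad P(Y)=YW(Y)Y^\top . \tag{5}$$

Then $0\le W,P\le I$, $\ \|G\|_\infty\le1/2$, and $\|G\|_2^2,\|W\|_2^2\le\operatorname{tr}W$.

**Definition 2 (Window projection learning)** *Let $0<\eta<1$ and $D=\mu/\eta^3$.*

1. *Let $\theta_0$ be the minimizer of $\|Z(y-A\theta_0)\|_2$ with least norm, and put $\lambda_0=\|Z(y-A\theta_0)\|_2^2/d$. If $\lambda_0=0$, return $\hat\theta=\theta_0$.*
2. *For $k=0,1,\dots$, compute*
$$\lambda_k=(1-\eta)^k\lambda_0,\qquad \hat Y_k=\lambda_k^{-1/2}Z(y-A\theta_k),\qquad \tau_k=\operatorname{tr}W(\hat Y_k),$$
$$\theta_{k+1}=\theta_k+\frac{\sqrt{\lambda_k}}{\tau_k}\,A^\top Z^*\big(G(\hat Y_k)\big). \tag{6}$$
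3. *Return $\hat\theta=\theta_{k+1}$ at the first $k$ with $q\tau_k<D$. If there is no such $k$, return $\lim\theta_k$, or $0$ if the limit does not exist.*

The matrix $G(Y)$ is the gradient of $\frac12\log\det(I+Y^\top Y)$. Thus (6) is a gradient step on the regularized volume spanned by the windows of the residual. Because the sample points are random, a wrong $\theta$ adds white noise to the residual. This enlarges the volume most in the directions where the true noise is small.

The criterion has several precedents. Box and Draper (1965) minimized a residual determinant in multiresponse regression, and Li and Stoica (1996) used the covariance of overlapping windows in amplitude estimation. Fazel *et al.* (2003) used a log-determinant as a surrogate for the rank of a Hankel matrix, and Mohan and Fazel (2012) studied reweighting with decreasing regularization. Our contribution is the following guarantee.

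**Theorem 1** *Assume (A1) and (A2). There are constants $c_0,C_0>0$, depending only on $\kappa$, with the following property. Let $0<\varepsilon<1/2$, $\ \eta=c_0\varepsilon^2$, $\ \ell\ge\mu+1$ and $m\ge C_0\varepsilon^{-10}\ell$. Then, for every $f\in H$, there is an event $\Omega$ of probability at least $1-\varepsilon$ such that*

$$E\big[\|\hat\theta-\theta\|^2\,1_\Omega\big]\le(1+\varepsilon)\,\frac{\ell}{m}\,\bar J_\ell . \tag{7}$$

*In particular, $\|\hat\theta-\theta\|^2\le\bar J_\ell$ with probability at least $1-2\varepsilon$. Both statements also hold with $\bar J_\ell$ replaced by $\nu_\ell$, the $(\mu+1)$-st smallest eigenvalue of $Q_\ell$.*

Up to the factor $1+\varepsilon$, the right-hand side of (7) is at most the error obtained by averaging $m/\ell$ independent runs of projection learning, each given the true $Q_\ell$. The window may be a fixed fraction of the whole sample.

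Theorem 1 follows from a result that needs no probabilistic assumption on the noise. For a vector $n\in\mathbf R^m$ and $\lambda>0$, put

$$S=Z(n)^\top Z(n),\qquad T_\lambda=\lambda\operatorname{tr}(S+\lambda I)^{-1}. \tag{8}$$

The number $T_\lambda$ is a smoothed count of the directions in which the windows of $n$ have energy below $\lambda$.

**Theorem 2** *Assume (A1). Let $0<\eta\le\eta_0$, where $\eta_0>0$ depends only on $\kappa$, and suppose that $q\ge3/\eta$ and $qd\ge6D$. Fix any $f\in H$ and any $n\in\mathbf R^m$. There is an event $\Omega_n$, of probability at least $1-Ce^{-c\mu/\eta}$ over the sample points, such that*

$$E_x\big[\|\hat\theta-\theta\|^2\,1_{\Omega_n}\big]\le(1+C\sqrt\eta)\,\frac{\mu\lambda}{qT_\lambda} \tag{9}$$

*for every $\lambda>0$ with $qT_\lambda\ge2D$.*

One step of (6) takes $O(m\ell^2+m\mu)$ arithmetic operations. The proof shows that, with the probability stated in Theorem 2, $\|\theta_k-\theta\|^2\le\eta^2(1-\eta)^k\lambda_0$ at every step reached. The iteration can therefore be interrupted at any desired precision.

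For fixed $\ell$, the method can also be run incrementally. Let $\xi_i$ list the pairs $(\varphi(x_j),y_j)$ for $i\le j<i+\ell$. Definition 2 uses the data only through $N$ and $\sum_i\xi_i\xi_i^\top$, and a new example changes this matrix by one term of rank one. Storing it, together with the last $\ell-1$ examples, reproduces the batch result exactly.

## 4 Proofs of Theorem 1 and Theorem 2

We use two known probabilistic tools. For a bounded set $\mathcal K\subset\mathbf R^m$, put $r(\mathcal K)=\sup_{z\in\mathcal K}\|z\|$ and $\gamma(\mathcal K)=E\sup_{z\in\mathcal K}|g^\top z|$, where $g$ is a standard Gaussian vector.

**Proposition 1** *(Sub-Gaussian Chevet inequality) Under (A1), with probability at least $1-e^{-u}$,*
$$\sup_{z\in\mathcal K}\|A^\top z\|\le C\big(\gamma(\mathcal K)+r(\mathcal K)\sqrt{\mu+u}\,\big).$$

This is Talagrand's comparison inequality (Liaw *et al.*, 2017, Theorem 4.1) for the process $X\mapsto\langle A,X\rangle$ on $\{zv^\top:z\in\mathcal K,\ \|v\|\le1\}$, combined with the Gaussian Chevet inequality (Vershynin, 2018, Section 8.7).

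**Proposition 2** *Under (A1), for every non-negative definite $m\times m$ matrix $M$ and every $t>0$,*
$$\Pr\big(\|A^\top MA-(\operatorname{tr}M)I\|_\infty>t\big)\le2\cdot9^\mu\exp\Big(-c\min\Big\{\frac{t^2}{\|M\|_2^2},\frac{t}{\|M\|_\infty}\Big\}\Big).$$

This is the Hanson–Wright inequality (Rudelson & Vershynin, 2013), applied to $Av$ for $v$ in a $1/4$-net of the unit sphere.

Until the end of the proof of Theorem 2, its hypotheses are in force and $n$ is fixed. Write $Z(n)=US^{1/2}$, where $U$ is an $N\times d$ matrix with orthonormal columns. Evaluating (5) at $Y_\lambda=\lambda^{-1/2}Z(n)$ gives

$$W_\lambda=\lambda(S+\lambda I)^{-1},\qquad G_\lambda=U(W_\lambda-W_\lambda^2)^{1/2},\qquad P_\lambda=U(I-W_\lambda)U^\top . \tag{10}$$

The matrices $W_\lambda$ commute and increase with $\lambda$, while $P_\lambda$ decreases. We have $T_\lambda=\operatorname{tr}W_\lambda$, and $\lambda/T_\lambda$ is increasing. Put

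$$h_\lambda=A^\top Z^*(G_\lambda),$$

and define a norm on $N\times d$ matrices by

$$|X|_\lambda=\max_{r\in\{2,4\}}\ T_\lambda^{-1/r}\max\big\{\|XW_\lambda^{1/r}\|_r,\ \|W_\lambda^{1/r}U^\top X\|_r\big\}. \tag{11}$$

The weights in (6) are computed from the residual that they are meant to correct, so they might adapt to the error in $\theta_k$ and conceal it. The first lemma is the central step. It bounds this effect by a fraction $O(1/q)$ of the total curvature $T_\lambda$, for every noise vector.

**Lemma 1** *If a random vector $a\in\mathbf R^m$ satisfies $Eaa^\top=I$, then*
$$E\|Z(a)W_\lambda^{1/2}\|_2^2=T_\lambda,\qquad E\|P_\lambda^{1/2}Z(a)W_\lambda^{1/2}\|_2^2\le3T_\lambda/q .$$

**Lemma 2** *For a standard Gaussian vector $g\in\mathbf R^m$, we have $E|Z(g)|_\lambda\le5$.*

**Lemma 3** *Let $\lambda'>0$ and $\Delta>0$. Each of the following holds with probability at least $1-2e^{-u}$:*
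$$\sup_{\lambda\le\lambda':\ T_{\lambda'}-T_\lambda\le\Delta}\|h_\lambda-h_{\lambda'}\|\le C\sqrt{\Delta(\mu+u)/q},\qquad \sup_{\lambda\le\lambda'}\|h_\lambda\|\le C\sqrt{T_{\lambda'}(\mu+u)/q}.$$

**Lemma 4** *With probability at least $1-Ce^{-c\mu/\eta}$, the following hold for all unit vectors $v\in\mathbf R^\mu$ and all $\lambda>0$ with $qT_\lambda\ge D/2$.*

*(a) $Z(Av)=X_0+X_1$ for some $X_0,X_1$ with $|X_0|_\lambda\le C$ and $\|X_1\|_2\le C\eta\sqrt{T_\lambda}$.*

*(b) $\big|\,\|Z(Av)W_\lambda^{1/2}\|_2^2-T_\lambda\big|\le C\eta T_\lambda$.*

*(c) $\|P_\lambda^{1/2}Z(Av)W_\lambda^{1/2}\|_2^2\le C\eta T_\lambda$.*

*(d) $\|h_\lambda\|\le\eta T_\lambda/4$.*

*(e) $d/2\le\|Z(Av)\|_2^2\le2d$, and $\|A^\top Z^*(Z(n))\|\le\frac\eta4\sqrt d\,\|Z(n)\|_2$.*

**Lemma 5** *On the event of Lemma 4, let $qT_\lambda\ge D/2$ and $\|\delta\|\le\eta\sqrt\lambda$. Put $\tilde Y=\lambda^{-1/2}Z(n+A\delta)$. Then*
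$$|\operatorname{tr}W(\tilde Y)-T_\lambda|\le C\eta T_\lambda,$$
$$\big\|\sqrt\lambda\,A^\top Z^*(G(\tilde Y))-\sqrt\lambda\,h_\lambda-T_\lambda\delta\big\|\le C\eta T_\lambda\|\delta\| .$$

The last two lemmas connect $T_\lambda$ with projection learning. Under (A1) and (A2), put $S^\circ=B^\top Q_\ell B$ and $T^\circ_\lambda=\lambda\operatorname{tr}(S^\circ+\lambda I)^{-1}$.

**Lemma 6** *$E_nS=S^\circ$, and $E_n[1/T_\lambda]\le1/T_\lambda^\circ$ for every $\lambda>0$.*

**Lemma 7** *If $\ell\ge\mu+1$, $\ \eta\le\eta_0$ and $T_\lambda^\circ=\eta\mu$, then $\lambda/\eta\le(1+C\sqrt\eta)\min\{\bar J_\ell,\nu_\ell\}$.*

**(Proof of Theorem 2)** We work on the event of Lemma 4 and write $\delta_k=\theta-\theta_k$. By (1) and (4), $Z(y-A\theta_k)=Z(n+A\delta_k)$.

*The initial step.* The normal equations are $A^\top Z^*(Z(A\delta_0))=-A^\top Z^*(Z(n))$. Hence (e) gives

$$\|\delta_0\|\le\frac{\eta\|Z(n)\|_2}{2\sqrt d},\qquad d\lambda_0=\|Z(n)\|_2^2-\|Z(A\delta_0)\|_2^2\ge\tfrac12\|Z(n)\|_2^2 .$$

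If $Z(n)=0$, the method returns $\theta$. Otherwise $\lambda_0>0$ and $\|\delta_0\|\le\eta\sqrt{\lambda_0}$. Convexity of $s\mapsto1/(1+s)$ gives $T_{\lambda_0}\ge d/3$ and $\tau_0\ge d/2$. Thus $qT_{\lambda_0}\ge2D$, and the method does not stop at $k=0$.

*The iteration.* We claim that at every step $k$ that is reached,

$$\|\delta_k\|\le\eta\sqrt{\lambda_k},\qquad qT_{\lambda_k}\ge D/2 . \tag{12}$$

Suppose that (12) holds at step $k$. Lemma 5 and (6) give $|\tau_k-T_{\lambda_k}|\le C\eta T_{\lambda_k}$ and

$$\|\delta_{k+1}\|\le\sqrt{\lambda_k}\Big(C\eta^2+(1+C\eta)\frac{\|h_{\lambda_k}\|}{T_{\lambda_k}}\Big). \tag{13}$$

By (d), for small $\eta_0$ this is at most $\frac\eta2\sqrt{\lambda_k}\le\eta\sqrt{\lambda_{k+1}}$. If the method does not stop at $k$, then $q\tau_k\ge D$, and so

$$qT_{\lambda_{k+1}}\ge(1-\eta)\,qT_{\lambda_k}\ge(1-C\eta)D\ge D/2 . \tag{14}$$

This proves (12). In particular, if the method never stops, then $\theta_k\to\theta$ and the error is zero.

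*The last step.* Suppose that the method stops at $k\ge1$. Then $q\tau_k<D$, and (14) applies at $k-1$. Therefore $\lambda_k$ belongs to

$$\mathcal I=\{\lambda>0:\ |qT_\lambda-D|\le C_1\eta D\},$$

where $C_1$ depends only on $\kappa$, and we may assume $C_1\eta_0<1/2$. The interval $\mathcal I$ does not depend on the sample points.

If $\mathcal I$ is empty, put $R=0$. Otherwise it has a largest element $\lambda_+$, because $qT_\lambda\to qd\ge6D$ as $\lambda\to\infty$. Write $T_+=T_{\lambda_+}$, so that $D\le qT_+<2D$, and put

$$R=\sqrt{\lambda_+}\Big(C\eta^2+\frac{1+C\eta}{T_+}\sup_{\lambda\in\mathcal I}\|h_\lambda\|\Big).$$

By (13), the event $\Omega_n=\{\|\hat\theta-\theta\|\le R\}$ contains the event of Lemma 4.

It remains to bound $E_xR^2$ when $\mathcal I$ is not empty. Since $E_xAA^\top=\mu I$, (4) gives
$$E_x\|h_{\lambda_+}\|^2=\mu\|Z^*(G_{\lambda_+})\|^2\le\mu T_+/q .$$
Integrating the first bound of Lemma 3 with $\Delta=2C_1\eta T_+$ gives
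$$E_x\sup_{\lambda\in\mathcal I}\|h_\lambda-h_{\lambda_+}\|^2\le C\eta\mu T_+/q .$$
Finally, $\eta^4\le2\eta\mu/(qT_+)$, because $qT_+<2\mu/\eta^3$. The triangle inequality in $L^2$ now yields
$$E_xR^2\le(1+C\sqrt\eta)\frac{\mu\lambda_+}{qT_+}.$$
Every $\lambda$ with $qT_\lambda\ge2D$ exceeds $\lambda_+$, and $\lambda/T_\lambda$ is increasing. This proves (9). ■

**(Proof of Theorem 1)** Take $C_0=3c_0^{-5}$, where $c_0$ is small. Then $m\ge3\eta^{-5}\ell$, so that $q\ge2\eta^{-5}$ and $1/q\le(1+\eta)\ell/m$. Since $d\ge\mu$, Theorem 2 applies conditionally on $n$.

Suppose first that $T^\circ_\lambda=\eta\mu$ for some $\lambda>0$. By Lemma 6 and Markov's inequality,
$$\Pr(qT_\lambda<2D)\le\frac{2D}{q\eta\mu}\le\eta .$$
Let $\Omega=\Omega_n\cap\{qT_\lambda\ge2D\}$. Its probability is at least $1-\eta-Ce^{-c/\eta}$. By (9), Lemma 6 and Lemma 7,
$$E\big[\|\hat\theta-\theta\|^21_\Omega\big]\le(1+C\sqrt\eta)\frac{\lambda}{q\eta}\le(1+C\sqrt\eta)\frac\ell m\min\{\bar J_\ell,\nu_\ell\}.$$
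For small $c_0$, this gives (7) and $\Pr(\Omega)\ge1-\varepsilon$.

Suppose next that there is no such $\lambda$. The function $T_\lambda^\circ$ is continuous and tends to $d\ge\mu$ at infinity, so it exceeds $\eta\mu$ everywhere. Hence $\dim\ker S^\circ\ge\eta\mu$. Since $E_nS=S^\circ$, we have $\ker S\supset\ker S^\circ$ almost surely. Thus $qT_\lambda\ge q\eta\mu\ge2D$ for all $\lambda$. Letting $\lambda\to0$ in (9) shows that the error vanishes almost surely on $\Omega=\Omega_n$.

The statement in probability follows from (7) by Markov's inequality, because $(1+\varepsilon)\ell/m\le\varepsilon$. ■

## 5 Examples and lower bounds

### 5.1 Noise with lines or gaps in its spectrum

Suppose that $n$ satisfies an unknown linear recurrence of order $k$ with constant coefficients. This includes sums of sinusoids, damped oscillations and polynomial trends. Then $\operatorname{rank}Z(n)\le k$. With $\ell=k+\mu+1$, we have $T_\lambda\ge\mu$ for all $\lambda$.

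If $q\ge6\eta^{-3}$, letting $\lambda\to0$ in Theorem 2 gives $\hat\theta=\theta$ with probability at least $1-Ce^{-c\mu/\eta}$. For fixed $\kappa$ and $\eta$, exact recovery thus takes $O(k+\mu)$ examples. No separation of the frequencies and no bound on the amplitudes is needed.

Next, fix $H$ and a stationary noise whose spectral measure vanishes on an arc of the unit circle. Choose a real polynomial $F$ with $|F|\le1$ on the support of the measure and $|F|\ge2$ on a smaller arc. Consider the filters $F^jh$ with $\deg h\le\mu$, which form a space of dimension $\mu+1$. Their output has second moment $O(\|h\|^2)$, while their squared coefficient norm is at least a constant times $4^j\|h\|^2$.

Hence $\nu_\ell$ decreases exponentially in $\ell$. With $\ell$ proportional to $m$, Theorem 1 gives an error that is exponentially small in $m$, with probability at least $1-2\varepsilon$. The method does not need to know that there is a gap.

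### 5.2 What cannot be improved

In the next theorem, a *learner* is any measurable function of the $m$ training examples.

**Theorem 3** *In (a) and (b), let $H$ be the affine functions on $\mathbf R^\mu$, with standard Gaussian inputs.*

*(a) Let $m\le3\lfloor(\ell-\mu-1)/2\rfloor$. For every learner, there are a target and a stationary Gaussian noise such that $J_\ell=0$ and $\hat\theta\ne\theta$ almost surely.*

*(b) If non-stationary Gaussian noise is allowed, the same conclusion holds with $\ell=\mu+2$, for every $m$.*

*(c) Let $H$ consist of the constants alone, and let $J'_3$ be the mean squared error in $b$ of projection learning with three examples. For every $m$, every learner and every $K>1$, there are a level $b$ and a stationary Gaussian noise such that $\Pr\big(|\hat b-b|^2>KJ'_3\big)\ge1-1/K$.*

Part (a), with $\ell$ large compared with $\mu$, shows that no factor $m/\ell$ below $3/2$ can suffice in general.

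**(Proof)** (a) Put $k=\lfloor(\ell-\mu-1)/2\rfloor$ and
$$n_t=\sum_{j=1}^k(\alpha_j\cos\omega_jt+\beta_j\sin\omega_jt),$$
with independent standard Gaussian amplitudes and distinct $\omega_j\in(0,\pi)$. This noise is stationary. On $t=1,\dots,\ell$, the $2k$ sinusoids, the vector $\mathbf 1$ and the $\mu$ design columns are almost surely linearly independent. Some unbiased linear operator therefore annihilates the noise, and $J_\ell=0$.

We claim that the analytic map $(\alpha,\beta,\omega)\mapsto n\in\mathbf R^m$ has a Jacobian of rank $m$ almost everywhere. For fixed $\omega$, its minors are polynomials in $(\alpha,\beta)$. At the complex point $\alpha_j=-\mathrm i$, $\beta_j=1$, its columns span the sequences $e^{\pm\mathrm i\omega_jt}$ and $te^{\mathrm i\omega_jt}$. These form a confluent Vandermonde system of $3k\ge m$ sequences, so some minor of order $m$ is not identically zero. The claim follows.

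Now draw $\omega$ uniformly and $\theta$ from a standard Gaussian law, and put $b=0$. By the claim, $n$ has a density. Given $A$, the pair $(\theta,y)$ then has a density, and so $\Pr(\hat\theta=\theta)=0$. By Fubini's theorem, the same holds for some fixed $\theta$ and distinct $\omega_j$.

(b) Use $n_t=\alpha s_t$, with $\alpha$ standard Gaussian and a fixed sequence $s$. For almost every $s$, we have $J_{\mu+2}=0$ almost surely. Drawing the $s_t$ as independent Gaussians gives $n$ a density, and the argument of (a) applies.

(c) Let $b,\alpha,\beta,g_1,g_2,\dots$ be independent standard Gaussians, and let $\rho$ be uniform on $[1,2]$ and independent of them. For small $s>0$, put
$$n_t=\alpha\cos(\rho st)+\beta\sin(\rho st)+s^{5/2}g_t .$$
Given $\rho$, this noise is stationary and Gaussian. The unbiased filter $(1,-2\cos\rho s,1)/(2-2\cos\rho s)$ removes the sinusoid. Hence $J'_3=O(s)$, uniformly in $\rho$.

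Put $\zeta=(b+\alpha,\ \rho\beta,\ \rho^2\alpha)$ and
$$y'_t=\zeta_1+\zeta_2st-\tfrac12\zeta_3s^2t^2+s^{5/2}g_t .$$
Given $(b,\alpha,\beta,\rho)$, both $y$ and $y'$ are Gaussian with covariance $s^5I$. For fixed $m$, their means differ by $O(s^3(|\alpha|+|\beta|))$. The laws of $(b,y)$ and $(b,y')$ are therefore within $O(s^{1/2})$ in total variation.

The map $(b,\alpha,\beta,\rho)\mapsto(b,\zeta)$ has Jacobian determinant $2\rho^2\alpha$. Thus $(b,\zeta)$ has a density, which does not depend on $s$. Since $y'$ depends only on $\zeta$ and independent noise,
$$\Pr\big(|\hat b(y')-b|\le u\big)\le E\sup_{a}\Pr\big(|b-a|\le u\mid\zeta\big),$$
and the right-hand side tends to $0$ with $u$. Hence $\Pr(|\hat b-b|^2\le KJ_3')\to0$ as $s\to0$. For small $s$, some fixed $(b,\rho)$ makes this probability at most $1/K$. ■

## 6 Conclusion

For independent sample points, sub-Gaussian basis functions and noise with stationary increments, knowledge of the noise correlation matrix is worth at most a constant factor in the number of examples to projection learning. This holds with high probability and for the target up to an additive constant. Some factor is unavoidable, and the result fails for the additive constant and for general non-stationary noise.

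The constants have not been optimized, and the method has not been tested numerically. We do not know the smallest possible factor, nor how far the sub-Gaussian assumption can be weakened.

## Appendix

Where $\lambda$ is fixed, we omit it from $W,G,P,T$ and $Y$.

### A Proof of Lemma 1

We have $EZ(a)^\top Z(a)=I$, which gives the first assertion.

For a $d\times d$ matrix $M$, put $\Psi(M)=EZ(a)MZ(a)^\top$. Then

$$\Psi(M)_{ij}=\frac1N\sum_{k,l:\ i+k=j+l}(BMB^\top)_{kl}. \tag{15}$$

Let $F=BWB^\top$, so that $F\ge0$ and $\operatorname{tr}F=T$. The second expectation in the lemma is $\operatorname{tr}P\Psi(W)$. Substituting $i=s+l$ and $j=s+k$ in (15) gives

$$N\operatorname{tr}P\Psi(W)=\sum_{s=1-\ell}^{N-1}\operatorname{tr}P^{(s)}F,\qquad P^{(s)}=[P_{s+k,s+l}]_{k,l=1}^\ell,$$

where entries with an index outside $\{1,\dots,N\}$ are zero. Since $0\le P^{(s)}\le I$, the $2(\ell-1)$ terms with $s<0$ or $s>N-\ell$ contribute at most $2\ell T$.

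For $0\le s\le N-\ell$, let $V_s$ consist of rows $s+1,\dots,s+\ell$ of $(N\lambda)^{-1/2}\operatorname{Han}(n)$. Then $P^{(s)}=V_sFV_s^\top$. The matrix $V_s$ is a square Hankel matrix, and hence it is *symmetric*. Put $M_s=B^\top V_sB$. Using $\operatorname{tr}X^2\le\|X\|_2^2$, we obtain

$$\operatorname{tr}P^{(s)}F=\operatorname{tr}(M_sW)^2\le\|M_sW\|_2^2\le\|V_sBW\|_2^2 .$$

The matrix $V_sBW$ consists of $\ell$ consecutive rows of $G=YW$, and each row of $G$ occurs for at most $\ell$ values of $s$. These terms therefore sum to at most $\ell\|G\|_2^2\le\ell T$. The total is at most $3\ell T$, and division by $N$ finishes the proof. ■

### B Proof of Lemma 2

By (15), each entry of $\Psi(M)$ is $1/N$ times the sum along one diagonal of $BMB^\top$. Each diagonal has at most $\ell$ terms and is used at most $N$ times. The Cauchy–Schwarz inequality gives
$$\|\Psi(M)\|_2^2\le\|M\|_2^2/q\le\|M\|_2^2 .$$
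The adjoint $\Psi^*(M')=EZ(g)^\top M'Z(g)$ obeys the same bound. Also $\Psi(I)\le q^{-1}I\le I$, since $BB^\top\le I$. It follows that
$$E\|Z(g)W^{1/2}\|_2^2=T,\qquad E\|W^{1/2}U^\top Z(g)\|_2^2\le T .$$

For a Gaussian matrix $\Gamma=\sum_tg_t\Gamma_t$, expansion of the fourth moment gives
$$E\|\Gamma\|_4^4=\|E\Gamma^\top\Gamma\|_2^2+\|E\Gamma\Gamma^\top\|_2^2+\sum_{s,t}\operatorname{tr}(\Gamma_s^\top\Gamma_t)^2\le\|E\Gamma^\top\Gamma\|_2^2+2\|E\Gamma\Gamma^\top\|_2^2 .$$

For $\Gamma=Z(g)W^{1/4}$, the two expectations on the right are $W^{1/2}$ and $\Psi(W^{1/2})$. For $\Gamma=W^{1/4}U^\top Z(g)$, they are $\Psi^*(UW^{1/2}U^\top)$ and $W^{1/4}U^\top\Psi(I)UW^{1/4}\le W^{1/2}$. All four matrices have squared Frobenius norm at most $T$. So $E\|\Gamma\|_4^4\le3T$ in both cases, and $E|Z(g)|_\lambda\le2+2\cdot3^{1/4}<5$. ■

### C Proof of Lemma 3

Let $w_j$ and $w'_j$ be corresponding eigenvalues of $W_\lambda$ and $W_{\lambda'}$, for any two scales. The differences $w_j-w'_j$ all have the same sign. By (10) and $(\sqrt s-\sqrt t)^2\le|s-t|$,
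$$\|G_\lambda-G_{\lambda'}\|_2^2\le\sum_j|w_j(1-w_j)-w_j'(1-w'_j)|\le|T_\lambda-T_{\lambda'}| .$$

By (4), the increments of the Gaussian process $\lambda\mapsto g^\top Z^*(G_\lambda)$ are thus dominated by those of Brownian motion at the times $T_\lambda/q$. Let $\mathcal K$ be the set of vectors $Z^*(G_\lambda-G_{\lambda'})$, with $\lambda$ as in the first supremum. It contains $0$, and $r(\mathcal K)\le\sqrt{\Delta/q}$. The Sudakov–Fernique inequality (Vershynin, 2018, Section 7.2) gives $\gamma(\mathcal K)\le2\sqrt{\Delta/q}$. The first bound follows from Proposition 1.

For the second bound, take $\Delta=T_{\lambda'}$, and apply Proposition 1 also to the single vector $Z^*(G_{\lambda'})$. ■

### D Proof of Lemma 4

*A single scale.* Fix $\lambda$ with $qT\ge D/2$, and put $\rho^2=\eta^2qT$. Then $\mu\le2\eta\rho^2$. We show that (a)–(d) hold at this $\lambda$, for all $v$, with probability at least $1-Ce^{-c\rho^2}$.

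For (a), consider the seminorm
$$\|a\|_*=\min_{a=a_0+a_1}\big(|Z(a_0)|_\lambda+\|a_1\|/\rho\big)$$
on $\mathbf R^m$. It is at most $\|a\|/\rho$. Hence $\|a\|_*=\sup_{z\in\mathcal K}a^\top z$ for a symmetric set $\mathcal K$ with $r(\mathcal K)\le1/\rho$. Lemma 2 gives $\gamma(\mathcal K)\le5$. Proposition 1 with $u=\rho^2$ then yields $\|Av\|_*\le C$ for all unit $v$. By (4), the corresponding $a_1$ satisfies $\|Z(a_1)\|_2\le C\rho/\sqrt q=C\eta\sqrt T$.

For (b) and (c), consider the quadratic forms $\|Z(a)W^{1/2}\|_2^2$ and $\|P^{1/2}Z(a)W^{1/2}\|_2^2$. By (4), their matrices $M$ satisfy $\|M\|_\infty\le1/q$. By Lemma 1, their traces are $T$ and at most $3T/q\le\eta T$, respectively. So $\|M\|_2^2\le T/q$ in both cases.

Proposition 2 with $t=\eta T$ now gives (b) with the bound $\eta T$ and (c) with the bound $2\eta T$. The factor $9^\mu$ is absorbed, since $\mu\le2\eta\rho^2$ and $\eta_0$ is small.

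For (d), apply the second bound of Lemma 3 with $u=c\rho^2$ and $c$ small. This gives the stronger statement $\sup_{\lambda''\le\lambda}\|h_{\lambda''}\|\le\eta T/8$.

*All scales.* Take a compact interval of scales on which $qT_\lambda\ge D/2$. Subdivide it so that $T_\lambda$ grows by the factor $1+\eta$ on each piece, except that it may grow less on the last. The total failure probability at the division points, including both endpoints, is at most
$$C\sum_{j\ge0}\exp\big(-c\mu(1+\eta)^j/\eta\big)\le Ce^{-c\mu/\eta}\sum_{j\ge0}e^{-cj}\le Ce^{-c\mu/\eta}.$$

Let $\lambda$ lie between neighboring division points $\lambda'\le\lambda''$. Property (a) follows from $|X|_\lambda\le(1+\eta)^{1/2}|X|_{\lambda''}$. Property (b) follows from $W_{\lambda'}\le W_\lambda\le W_{\lambda''}$, and (d) from the stronger statement at $\lambda''$. For (c), with $X=Z(Av)$,
$$\operatorname{tr}P_\lambda XW_\lambda X^\top\le\operatorname{tr}P_{\lambda'}XW_{\lambda'}X^\top+\operatorname{tr}X(W_{\lambda''}-W_{\lambda'})X^\top\le C\eta T_\lambda,$$
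where the last trace is bounded by using (b) at both ends.

Neither the constants nor the probability bound depend on the compact interval. Letting the interval increase gives (a)–(d) for all admissible $\lambda$.

*Property (e).* The form $\|Z(a)\|_2^2$ has trace $d$ and operator norm at most $1/q$. Apply Proposition 2 to it with $t=d/2$. Then apply Proposition 1 to the single vector $Z^*(Z(n))$, with $u=c\eta^2qd$ and $c$ small. Since $qd\ge6\mu/\eta^3$, both parts of (e) hold with probability at least $1-Ce^{-c\mu/\eta}$. ■

### E Proof of Lemma 5

For arbitrary $Y$ and $\tilde Y=Y+X$, let a tilde denote evaluation of (5) at $\tilde Y$. From $I-P=(I+YY^\top)^{-1}$ and $G=(I-P)Y$, we obtain the identities

$$\begin{aligned}
\tilde G-G&=(I-\tilde P)XW-\tilde GX^\top G,\\
\tilde P-P&=(I-\tilde P)XG^\top+\tilde GX^\top(I-P),\\
\tilde W-W&=-\tilde G^\top XW-\tilde WX^\top G .
\end{aligned}\tag{16}$$

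In particular, $G(\cdot)$ and $P(\cdot)$ are $2$-Lipschitz in the Frobenius norm.

Now let $Y=Y_\lambda$, $\ X=\lambda^{-1/2}Z(A\delta)$ and $t=\|\delta\|/\sqrt\lambda\le\eta$. For a unit vector $v$, put $X'=Z(Av)$. By Lemma 4(a),
$$X=t(X_0+X_1),\qquad X'=X'_0+X'_1,$$
where $|X_0|_\lambda,|X'_0|_\lambda\le C$ and $\|X_1\|_2,\|X'_1\|_2\le C\eta\sqrt T$.

By (10), $G^\top=W^{1/4}(I-W)^{1/2}W^{1/4}U^\top$. Hence (11) and Hölder's inequality give, for $L,L'\in\{X_0,X'_0\}$,

$$\|LW\|_2,\ \ \|LG^\top\|_2,\ \ \|G^\top L\|_2,\ \ \|L'WL^\top\|_2,\ \ \|L'G^\top L\|_2\ \le\ C\sqrt T . \tag{17}$$

It follows that $\|XW\|_2$ and $\|G^\top X\|_2$ are at most $Ct\sqrt T$.

*The trace.* Put $\tilde T=\operatorname{tr}\tilde W$. The third identity in (16) gives $|\tilde T-T|\le Ct(\tilde TT)^{1/2}$. Thus $|\tilde T^{1/2}-T^{1/2}|\le CtT^{1/2}$, which proves the first assertion.

*Stability of $G$ and $P$.* We claim that

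$$\|\tilde G-G\|_2+\|\tilde P-P\|_2\le Ct\sqrt T . \tag{18}$$

By the Lipschitz property, it is enough to prove this for $X=tX_0$. The bound on $\tilde G-G$ then follows from (16) and (17). For $\tilde P-P$, we also need to bound $\tilde GX^\top$. The first identity in (16) gives
$$\tilde GX^\top=GX^\top+(I-\tilde P)XWX^\top-\tilde G(XG^\top X)^\top,$$
whose Frobenius norm is at most $Ct\sqrt T$ by (17). This proves (18).

*The gradient.* We return to the full $X$. The first identity in (16) gives

$$\langle X',\tilde G-G\rangle=\langle X',XW\rangle-\langle\tilde P,X'WX^\top\rangle-\langle\tilde G,X'G^\top X\rangle . \tag{19}$$

By Lemma 4(b) and polarization, the first term differs from $Tv^\top\delta/\sqrt\lambda$ by at most $C\eta tT$.

Consider the other two terms with $P,G$ in place of $\tilde P,\tilde G$. They are
$$\langle P^{1/2}X'W^{1/2},P^{1/2}XW^{1/2}\rangle\quad\text{and}\quad\operatorname{tr}\big[(W^{1/2}Y^\top X'W^{1/2})(W^{1/2}Y^\top XW^{1/2})\big].$$
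Since $YWY^\top=P$, each is bounded in absolute value by $\|P^{1/2}X'W^{1/2}\|_2\|P^{1/2}XW^{1/2}\|_2$. By Lemma 4(c), this is at most $C\eta tT$.

To bound the effect of the replacement, write
$$X'WX^\top=tX'_0WX_0^\top+\big[X'_1WX^\top+tX'_0WX_1^\top\big],$$
$$X'G^\top X=tX'_0G^\top X_0+\big[X'_1G^\top X+tX'_0G^\top X_1\big].$$
In each line, the first term has Frobenius norm at most $Ct\sqrt T$. By (18), its inner product with $\tilde P-P$ or $\tilde G-G$ is at most $Ct^2T$. Each bracket has trace norm at most $C\eta tT$, while $\|\tilde P-P\|_\infty$ and $\|\tilde G-G\|_\infty$ are at most $1$.

Since $t\le\eta$, (19) now gives
$$\big|v^\top A^\top Z^*(\tilde G-G)-Tv^\top\delta/\sqrt\lambda\big|\le C\eta tT .$$
Multiplying by $\sqrt\lambda$ and taking the supremum over $v$ proves the second assertion. ■

### F Proof of Lemma 6

The vector $B^\top(n_i,\dots,n_{i+\ell-1})^\top$ is a fixed linear function of the increments within the window. By (A2), its correlation matrix is $S^\circ$ for every $i$. Averaging over $i$ gives $E_nS=S^\circ$.

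Work in an eigenbasis of $S^\circ$, with eigenvalues $\sigma_j$. Put $w_j=\lambda/(\lambda+\sigma_j)$ and $u_j=(\lambda+S_{jj})/(\lambda+\sigma_j)$, so that $E_nu_j=1$. We have $[(S+\lambda I)^{-1}]_{jj}\ge1/(S_{jj}+\lambda)$. Together with the Cauchy–Schwarz inequality, this gives
$$T_\lambda\ge\sum_j\frac{w_j}{u_j}\ge\frac{(T^\circ_\lambda)^2}{\sum_jw_ju_j}.$$
Taking reciprocals and then expectations proves the lemma. ■

### G Proof of Lemma 7

Let $\sigma_j$ be the eigenvalues of $S^\circ$. Let $\Pi$ be the spectral projection onto those exceeding $\lambda/\sqrt\eta$, and let $k$ be the number of the others. Each of the latter contributes at least $\sqrt\eta/2$ to $T_\lambda^\circ=\eta\mu$. Hence
$$k\le2\sqrt\eta\,\mu,\qquad \sum_{\sigma_j>\lambda/\sqrt\eta}\frac1{\sigma_j}\le(1+\sqrt\eta)\frac{\eta\mu}{\lambda}.$$

Let $\tilde A$ be $B^\top$ times the first $\ell$ rows of $A$, and suppose that $J_\ell<\infty$. Projection learning then reproduces every function in $H$ from its exact sample values. Its estimate of $\theta$ therefore has the form $LB^\top(y_1,\dots,y_\ell)^\top$ with $L\tilde A=I$, and $J_\ell=\|L(S^\circ)^{1/2}\|_2^2$.

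Let $\Pi'$ be the orthogonal projection onto the kernel of $(I-\Pi)\tilde A$. Its rank is at least $\mu-k$, and $\Pi'=L\Pi\tilde A\Pi'$. Taking the trace gives
$$(\mu-k)^2\le J_\ell\,\|(S^\circ)^{-1/2}\Pi\tilde A\|_2^2,$$
where the inverse is taken on the range of $\Pi$. The resulting upper bound on $1/J_\ell$ is also valid when $J_\ell=\infty$. Since $E_x\tilde A\tilde A^\top=\mu I$,
$$E_x[1/J_\ell]\le\frac{1+\sqrt\eta}{(1-2\sqrt\eta)^2}\cdot\frac\eta\lambda .$$
This is the assertion for $\bar J_\ell$.

By eigenvalue interlacing, at least $\mu$ of the $\sigma_j$ are at most $\nu_\ell$. Thus $\eta\mu\ge\mu\lambda/(\lambda+\nu_\ell)$, which gives $\lambda/\eta\le\nu_\ell/(1-\eta)$. ■
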